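# Feasible Localization Algorithm for Lipschitz Optimization: Clarke Multipliers at Nearly the Unconstrained Complexity for Any Fixed Number of Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Clarke's multiplier rule states that, at a solution of a constrained Lipschitz problem, the Lagrangian itself is stationary. The known dimension-free complexity bounds concern a weaker condition, in which every function is differentiated separately. We present a randomized method for Clarke's condition with $p$ Lipschitz inequality constraints. It requires an objective that is bounded below on the feasible region and a starting point whose slacks are at least of order $\delta$. No smoothness or convexity is assumed. The method evaluates the functions only at strictly feasible points. With high probability it returns a point and Fritz John multipliers that are approximately complementary and make the Lagrangian $(\delta,\varepsilon)$-Goldstein stationary. For every fixed $p$ it needs $\tilde O(\delta^{-1}\varepsilon^{-3})$ function and gradient evaluations, which is the unconstrained rate up to logarithms. The bound is polynomial in $p$ and independent of the number of variables. The iterates are probability distributions, kept concentrated by the localization technique of convex geometry. Only evaluations are counted, not storage or arithmetic.

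**Keywords:** Nonsmooth optimization, constrained optimization, Clarke multipliers, Goldstein stationarity, oracle complexity, localization.

## 1 Introduction

This paper concerns the number of evaluations needed to compute Lagrange multipliers for the problem

$$
\begin{cases}\text{minimize} & f(x)\\ \text{subject to} & g_i(x)\le 0,\quad i=1,\dots,p,\end{cases}\tag{1}
$$

where $f,g_i:\mathbb R^n\to\mathbb R$ are Lipschitz continuous with constant $M$. We have large $n$ in mind, and so we look for bounds that do not depend on it.

Two forms of the optimality condition are in use for (1):

$$
0\in\partial\Big(\lambda_0f+\sum_i\lambda_ig_i\Big)(x)
\qquad\text{and}\qquad
0\in\lambda_0\partial f(x)+\sum_i\lambda_i\partial g_i(x).
$$

We call them the *Lagrangian* and the *separated* condition. The first is Clarke's multiplier rule [2]. The second is weaker, and it may hold merely because the objective and a constraint share a kink (see Example 2.3).

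Bundle methods based on an improvement function aim at the separated condition (see, e.g., [16]). Karmitsa, Mäkelä, and Ali [15] proposed a feasible method that works with the Lagrangian instead. It combines subgradient aggregation with the interior point directions of Herskovits [13], and it stops when the aggregate subgradient of the Lagrangian and the complementarity error are both small. Their analysis needs a semismoothness assumption and gives no rate. Moreover, accumulation points are shown to be Karush-Kuhn-Tucker (KKT) points only under the hypothesis that the complementarity error tends to zero.

Without constraints, rates are available for Goldstein's notion of approximate stationarity [9]. Randomized methods need $\tilde O(\delta^{-1}\varepsilon^{-3})$ evaluations [3, 4, 23, 25]. Randomization is necessary for a dimension-free bound [14], and Kornowski [17] proved a matching lower bound for zero-respecting first-order algorithms. The closest work to ours is that of Grimmer and Jia [10], who obtained the same rate for (1) with the separated condition. Deterministic algorithms for that condition are studied in [5].

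The Lagrangian condition presents a further difficulty, since all the subgradients in a certificate must belong to *one* multiplier vector. A smooth penalty or barrier function makes the multipliers depend on the point. If complementarity is wanted to accuracy $\delta$, they agree to accuracy $\varepsilon$ only on balls of radius about $\varepsilon\delta$. Inserting this radius in the unconstrained bound leads to $\delta^{-1}\varepsilon^{-4}$.

We show that this loss is avoidable for every fixed number of constraints. Suppose that the starting point satisfies $g_i\le-M\delta$ for all $i$, and that its objective value is within $\Delta$ of the infimum. With high probability, our method solves the Lagrangian condition and the complementarity condition approximately, using

$$
\tilde O\left(\Big(1+\frac{\Delta}{M\delta}\Big)\Big((p+1)^2\frac{M^3}{\varepsilon^3}+(p+1)^7\frac{M^2}{\varepsilon^2}\Big)\right)
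$$

evaluations, all at strictly feasible points (Theorem 4.5). On a compact feasible region with the Cottle constraint qualification, the method gives approximate KKT points, with no hypothesis on complementarity. Equality constraints can be included to a tolerance of order $\delta$.

The method replaces the current point by a probability distribution. Descent directions found for different multipliers can then be mixed, and expected function values depend linearly on the mixing weights. Repeated mixing would spread the distribution out. We prevent this by cutting it in halves that have almost the same expected values, until it depends on only $p+1$ parameters.

This bisection idea comes from convex geometry. It goes back to Payne and Weinberger [22] and to the localization lemma of Lovász and Simonovits [19]. Versions with several functions are due to Gromov [11] and to Fradelizi and Guédon [7], and the martingale viewpoint is that of Eldan [6]. We do not know of an earlier use of it to control the iterates of a descent method.

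Section 2 states the optimality conditions, Section 3 describes the method, and Section 4 contains the proofs. Section 5 concludes. The standard facts on measures that we use are collected in the Appendix.

## 2 Background and Optimality Conditions

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $\partial$ for the Clarke subdifferential. The Goldstein subdifferential of $\varphi$ is

$$
\partial_\delta\varphi(x)=\operatorname{conv}\bigcup_{y\in B(x,\delta)}\partial\varphi(y).
$$

Let $S$ be the feasible region of (1), let $m=p+1$, and put $F=(F_0,\dots,F_p)=(f,g_1,\dots,g_p)$. For $\lambda$ in the unit simplex $\Lambda\subset\mathbb R^m$, the Lagrangian is $L(x,\lambda)=\lambda^TF(x)$. Its subdifferentials are taken with respect to $x$.

**THEOREM 2.1** ([2, Theorem 6.1.1]). *If $x$ is a local minimum of (1), then there is $\lambda\in\Lambda$ such that*

$$
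0\in\partial L(x,\lambda)\qquad\text{and}\qquad\lambda_ig_i(x)=0,\quad i=1,\dots,p.\tag{2}
$$

**DEFINITION 2.2.** A pair $(x,\lambda)\in S\times\Lambda$ is a *$(\delta,\varepsilon)$-Fritz John pair* if

$$
\operatorname{dist}(0,\partial_\delta L(x,\lambda))\le\varepsilon
\qquad\text{and}\qquad
\lambda_i=0\ \text{ whenever }\ g_i(x)<-M\delta .
$$

By the sum rule, such a point $x$ is also a $(\delta,\varepsilon,2M\delta)$-Goldstein Fritz John point in the sense of [10]. The converse fails.

**EXAMPLE 2.3.** Let $f(x)=x_1+x_2+2|x_1|$ and $g(x)=-x_2-2|x_1|$. Then $0\in\partial f(0)+\partial g(0)$, although $f$ decreases linearly along the feasible ray through $(-1,-2)$. Put $t=\lambda_0-\lambda_1$. Every element of $\partial_\delta L(x,\lambda)$ has the form $((1+t)/2+2st,\ t)$ with $|s|\le1$, and its norm is at least $1/7$. Thus Definition 2.2 rejects the origin for every $\delta$ and every $\varepsilon<1/7$.

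**LEMMA 2.4.** *Let $(x^k,\lambda^k)$ be $(\delta_k,\varepsilon_k)$-Fritz John pairs converging to $(x,\lambda)$, where $\delta_k,\varepsilon_k\to0$. Then $x\in S$ and (2) holds.*

PROOF. Feasibility and complementarity are immediate. Fix $t>0$. By the sum rule and upper semicontinuity, for large $k$ and all $y\in B(x^k,\delta_k)$,

$$
\partial L(y,\lambda^k)\subset\partial L(y,\lambda)+B(0,M\|\lambda^k-\lambda\|_1)\subset\partial L(x,\lambda)+B(0,t).
$$

The last set is convex, so it contains $\partial_{\delta_k}L(x^k,\lambda^k)$. Hence $\operatorname{dist}(0,\partial L(x,\lambda))\le t$ for every $t>0$. □

The *Cottle constraint qualification* holds at $x\in S$ if zero is not in the convex hull of the sets $\partial g_i(x)$ with $g_i(x)=0$.

## 3 Method

Let $\delta>0$, $0<\varepsilon\le M$, and a failure probability $\chi\in(0,1/2)$ be given. We make the following assumptions.

* **(A1)** The functions $f,g_1,\dots,g_p$ are $M$-Lipschitz, and $M$ is known.
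* **(A2)** We know a point $x^1$ with $g_i(x^1)\le-M\delta$ for all $i$, and a finite number $\Delta\ge f(x^1)-\inf_Sf$.
* **(A3)** A *function evaluation* at $y$ returns $F(y)$. A *subgradient evaluation* at $(y,\lambda)$ returns an element of $\partial L(y,\lambda)$, which is the gradient whenever $F$ is differentiable at $y$.

Any strictly feasible point has the slack required in (A2) once $\delta$ is small enough. Operations that involve no evaluations, including integration of and sampling from known densities, are taken to be exact and are not counted.

Dividing $F$ by $M$, we take $M=1$ in this section and in the proofs. Put $A=1+\Delta/\delta$ and

$$
\begin{gathered}
\ell=\Big\lceil C_0\log\frac{mA}{\varepsilon\chi}\Big\rceil,\qquad R=\frac{\delta}{20},\qquad \rho=\sqrt m+\sqrt{2\ell},\qquad \beta=3(1+\sqrt{2\ell}),\\
h=\frac{R}{36\beta^2\rho^2},\qquad \gamma=\frac{\varepsilon h}{200},\qquad K=132m^2\ell^3,\qquad \theta=\frac1{144}\sqrt{\frac{\gamma}{RK\ell}} .
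\end{gathered}\tag{3}
$$

Below, $C$ is a sufficiently large absolute constant. The absolute constant $C_0$ is chosen after $C$. In particular, it is large enough that

$$
\ell\ge3\log(150/\varepsilon)\qquad\text{and}\qquad 13m\ell Re^{-\ell}\le\gamma.\tag{4}
$$

The notation $\tilde O$ hides an absolute constant and a fixed power of $\ell$.

### 3.1 Feasible localization method

We call a probability measure on $\mathbb R^r$ *strongly log-concave* if its density is $e^{-\|z\|^2/2}$ times a log-concave function.

**DEFINITION 3.1.** A *cloud with centre $x$* is a pair $(\nu,Y)$ with the following properties. The measure $\nu$ is strongly log-concave on $\mathbb R^m$ and supported in $B(0,\rho)$. The map $Y:\mathbb R^m\to\mathbb R^n$ is $(R/\rho)$-Lipschitz, and $Y(0)=x$.

Thus $\|Y(z)-x\|\le R$ for $z\in B(0,\rho)$. Let $U$ be uniformly distributed on the unit ball of $\mathbb R^n$, and put $\tilde F(y)=\mathbb E\,F(y+RU)$. The components of $\tilde F$ are $1$-Lipschitz and continuously differentiable, with $\nabla\tilde F_i(y)=\mathbb E\,\nabla F_i(y+RU)$. The *value* of a pair $(\nu,Y)$, on a parameter space of any dimension, is

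$$
\bar F(\nu,Y)=\int\tilde F(Y(z))\,d\nu(z).
$$

For a cloud with centre $x$ we have

$$
\|\bar F(\nu,Y)-F(x)\|_\infty\le2R.\tag{5}
$$

**Search direction.** Let $\|d\|\le1$. A step along $d$ moves a point $y$ of the cloud to $y+h\omega d$, where

$$
\omega=V^2\Big(2-\frac{d^T(y-x)}{R}\Big)\in[V^2,3V^2]\tag{6}
$$

and $V$ is uniform on $[0,1]$. Points that are already ahead in the direction $d$ move less. This slight contraction will offset the spreading caused by the randomness of the step. The normalized change of the value is

$$
w(d)=\mathbb E\,\frac{F(y+h\omega d+RU)-F(y+RU)}{h},\qquad y=Y(z),\tag{7}
$$

where $z\sim\nu$, $U$, and $V$ are independent. A sample of the quotient in (7) costs two function evaluations, and its components lie in $[-3,3]$. Since $\mathbb E\,\omega\le1$, we have $\|w(d)\|_\infty\le1$.

For a given $\lambda$, Algorithm 3.2 below either certifies stationarity of $L(\cdot,\lambda)$ or finds $d$ with $\lambda^Tw(d)<0$. A cutting plane search over $\lambda$ then produces directions $d_j$ and weights $\alpha_j$ such that $\sum_j\alpha_jw(d_j)$ is negative for the objective and for every nearly active constraint.

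**Mixing.** The random choice among these directions must depend continuously on the parameters. Let $\alpha_1,\dots,\alpha_q\in(0,1)$ have sum one, and let $\Phi$ be the standard normal distribution function. For $\zeta\in\mathbb R^q$, put

$$
T_j=\frac{-\log\Phi(\zeta_j)}{\alpha_j},\qquad
r_j=\frac{T_j}{\min_{i\ne j}T_i},\qquad
V_j(\zeta)=\max\Big\{0,\ 1-\frac{r_j}{\alpha_jr_j+1-\alpha_j}\Big\}.
$$

We have $V_j>0$ exactly when $T_j$ is smaller than all the other $T_i$. Define

$$
Y^+(z,\zeta)=Y(z)+h\sum_{j=1}^qV_j(\zeta)^2\Big(2-\frac{d_j^T(Y(z)-x)}{R}\Big)d_j\tag{8}
$$

on $Z=B(0,\rho)\times[-\sqrt{2\ell},\sqrt{2\ell}]^q$. Extend $Y^+$ to $\mathbb R^{m+q}$ by composing it with the nearest point projection onto $Z$. Let $\nu^+$ be the product of $\nu$ and the standard normal distribution on $\mathbb R^q$, conditioned on $Z$.

**Algorithm.** Mixing increases the number of parameters, and an aggregation step brings it back to $m$. A termination in either subroutine terminates the whole method.

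**ALGORITHM 3.1.** (Feasible localization method.)

*Data:* The parameters (3) and $k_{\max}=\lceil2(\Delta+\delta)/\gamma\rceil$.

*Step 0: (Initialization.)* Let $\nu_1$ be the standard normal distribution on $\mathbb R^m$ conditioned on $B(0,\rho)$. Set $Y_1\equiv x^1$ and $k=1$.

*Step 1: (Safeguard.)* Evaluate $F(x^k)$. If $k>k_{\max}$, or if $g_i(x^k)>-\delta/2$ for some $i$, terminate with failure. Otherwise, set
$$\mathcal I_k=\{0\}\cup\{i\ge1\mid g_i(x^k)\ge-\delta\}.$$

*Step 2: (Multiplier search.)* Let $\Lambda_0$ be the face of $\Lambda$ consisting of the vectors supported on $\mathcal I_k$. For $j=1,2,\dots$, do the following.

(i) Call Algorithm 3.2 with the current cloud and the centre of gravity of $\Lambda_{j-1}$, obtaining $d_j$ and $\hat w_j$.

(ii) If some convex combination $\sum_{s\le j}\alpha_s\hat w_s$ has all its components with indices in $\mathcal I_k$ at most $-\varepsilon/50$, go to Step 3.

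(iii) Set $\Lambda_j=\{\lambda\in\Lambda_{j-1}\mid\lambda^T\hat w_j\ge-\varepsilon/25\}$.

*Step 3: (Mixing.)* Discard the directions of weight zero. If only one remains, list it twice with weights $1/2$. Form $(\nu^+,Y^+)$ as in (8).

*Step 4: (Aggregation.)* Apply Algorithm 3.3 to $(\nu^+,Y^+)$ and $x^k$, obtaining a cloud $(\nu_{k+1},Y_{k+1})$ with centre $x^{k+1}$. Increase $k$ by one and go to Step 1.

**Direction finding procedure.** The first step below is online gradient descent [26], used to find descent directions as in [3]. The third step is Levin's device of testing many candidates coarsely and few candidates finely (see [8]).

**ALGORITHM 3.2.** (Direction finding.)

*Data:* A cloud $(\nu,Y)$ with centre $x$, a vector $\lambda\in\Lambda$, and $N=\lceil C\ell/\varepsilon^2\rceil$.

*Step 1: (Null steps.)* Set $u_1=0$. For $t=1,\dots,N$, draw independently $z\sim\nu$, $U$, $V$, and $s$ uniform on $[0,1]$. Compute $\omega_t$ by (6) with $d=u_t$ and $y=Y(z)$. Evaluate a subgradient $\xi_t$ of $L(\cdot,\lambda)$ at $y+sh\omega_tu_t+RU$. Let $u_{t+1}$ be the projection of $u_t-\omega_t\xi_t/(3\sqrt N)$ onto the unit ball.

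*Step 2: (Stopping criterion.)* If $\|\sum_t\omega_t\xi_t\|<\varepsilon\sum_t\omega_t$, terminate with the output $(x,\lambda)$.

*Step 3: (Selection.)* For every integer $j\ge0$ with $\tau_j:=2^j\varepsilon/10\le1$, draw $2^j\ell^2$ indices $t$ independently and uniformly from $\{1,\dots,N\}$. For each of them, estimate $-\lambda^Tw(u_t)$ from $\lceil C\ell/\tau_j^2\rceil$ samples of (7). Let $d$ be any tested direction whose estimate is at least $3\tau_j/4$. If there is none, terminate with failure.

*Step 4: (Estimation.)* Let $\hat w$ be the mean of $N$ new samples of (7) for this $d$. If $\lambda^T\hat w>-\varepsilon/25$, terminate with failure. Otherwise, return $d$ and $\hat w$.

**Aggregation procedure.** While there are more than $m$ parameters, one hyperplane can bisect both the mass and the integrals of the $m$ functions.

**ALGORITHM 3.3.** (Aggregation by localization.)

*Data:* A point $x$, a strongly log-concave measure $\nu$ on $\mathbb R^r$, an $(R/\rho)$-Lipschitz map $Y:\mathbb R^r\to B(x,2R)$, and $N'=\lceil Cm\ell/\theta^2\rceil$.

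*Step 1: (Cuts.)* If $r=m$, go to Step 3. Otherwise, repeat the following $66r\ell$ times.

(i) Draw $N'$ independent pairs $(z,U)$ with $z\sim\nu$. For each of them compute
$$G_i=\frac{F_i(Y(z)+RU)-F_i(x)+3R}{6R}\in[0,1],\qquad i=0,\dots,p.$$

(ii) The weights $1,G_0,\dots,G_p$ define $m+1$ measures on the sampled points $z$. Find a hyperplane that bisects all of them (Fact A.2).

(iii) If one of its sides has $\nu$-measure less than $1/4$, terminate with failure. Otherwise, choose a side with probability equal to its $\nu$-measure, and condition $\nu$ on that side.

*Step 2: (Removal of a parameter.)* Translate the parameters so that $\nu$ has mean zero. Let $v$ be a unit eigenvector for the smallest eigenvalue of the covariance matrix of $\nu$. Replace $\nu$ by its orthogonal projection onto $v^\perp$, and restrict $Y$ to $v^\perp$. Decrease $r$ by one and go to Step 1.

*Step 3: (Truncation.)* Translate the parameters so that $\nu$ has mean zero, and condition $\nu$ on $B(0,\rho)$. Return $(\nu,Y)$ with centre $Y(0)$.

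## 4 Convergence Analysis

We first show that Step 2 of Algorithm 3.1 finds a mixture that decreases the relevant components of the value. We then show that mixing preserves the Lipschitz constant of the cloud, and that aggregation nearly preserves its value. The main theorem combines these facts. Probabilities in the lemmas are conditional on the history before the call in question.

**LEMMA 4.1.** *Algorithm 3.2 uses $O(\ell^3/\varepsilon^2)$ evaluations, all in $B(x,3R)$. If it terminates in Step 2, then $\operatorname{dist}(0,\partial_\delta L(x,\lambda))\le\varepsilon$. Outside an event of probability $O(\ell^2e^{-\ell}/\varepsilon)$, it either terminates in Step 2 or returns $d$ and $\hat w$ with*

$$
\|\hat w-w(d)\|_\infty\le\varepsilon/100.\tag{9}
$$

PROOF. Every evaluation point is within $R+3h+R\le3R<\delta$ of $x$. This also justifies the stopping criterion. Steps 1 and 4 cost $O(N)$ evaluations, and Step 3 costs $\sum_jO(2^j\ell^3/\tau_j^2)=O(\ell^3/\varepsilon^2)$.

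The perturbation $RU$ makes $F$ differentiable at the evaluation point with probability one. Integrating over $U$ and then over $s$ gives

$$
\mathbb E\,[\,\omega_t\xi_t^Tu_t\mid\text{past}\,]=\lambda^Tw(u_t).
$$

For $\|u\|\le1$ and $a=1/(3\sqrt N)$, nonexpansiveness of the projection gives

$$
2a\,\omega_t\xi_t^T(u_t-u)\le\|u_t-u\|^2-\|u_{t+1}-u\|^2+9a^2 .
$$

Summing and choosing the best $u$, we obtain

$$
\sum_t\omega_t\xi_t^Tu_t\le-\Big\|\sum_t\omega_t\xi_t\Big\|+3\sqrt N.
$$

Recall that $\omega_t\ge V^2$ and $\mathbb E\,V^2=1/3$. By the Azuma-Hoeffding inequality, outside an event of probability $2e^{-\ell}$,

$$
\sum_t\omega_t\ge\frac N4
\qquad\text{and}\qquad
\sum_t\lambda^Tw(u_t)\le\sum_t\omega_t\xi_t^Tu_t+4\sqrt{2N\ell}.
$$

If the algorithm passes Step 2, the numbers $b_t=-\lambda^Tw(u_t)\le1$ therefore have average at least $\varepsilon/4-\varepsilon/20=2\tau_0$.

Let $\pi_j$ be the fraction of indices with $b_t\ge\tau_j$. Since

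$$
b_t\le\tau_0+\sum_j\tau_j\mathbf 1[b_t\ge\tau_j],
$$

we have $\sum_j2^j\pi_j\ge1$. There are at most $\ell$ values of $j$, so $\pi_j\ge2^{-j}/\ell$ for one of them. At that level, Step 3 draws an index with $b_t\ge\tau_j$ except with probability $e^{-\ell}$.

Step 3 makes $O(\ell^2/\varepsilon)$ estimates, and each has error at most $\tau_j/4$ except with probability $2e^{-\ell}$. When they are all accurate, a direction is selected, and it satisfies $\lambda^Tw(d)\le-\tau_0/2=-\varepsilon/20$. Finally, (9) holds except with probability $2me^{-2\ell}\le2e^{-\ell}$. It gives $\lambda^T\hat w\le-\varepsilon/25$, so Step 4 does not fail. □

**LEMMA 4.2.** *Step 2 of Algorithm 3.1 calls Algorithm 3.2 at most $p\ell+1$ times. If it reaches Step 3 and (9) holds in every call, then*

$$
h\sum_j\alpha_jw_i(d_j)\le-2\gamma\qquad\text{for all }i\in\mathcal I_k.\tag{10}
$$

PROOF. If $\mathcal I_k=\{0\}$, the test in (ii) succeeds after the first call. Otherwise, suppose that it fails after $j$ calls. By the minimax theorem there is $\lambda^*\in\Lambda_0$ with $(\lambda^*)^T\hat w_s>-\varepsilon/50$ for all $s\le j$. Since $\|\hat w_s\|_\infty\le3$,

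$$
\Big(1-\frac{\varepsilon}{150}\Big)\lambda^*+\frac{\varepsilon}{150}\Lambda_0\subset\Lambda_j .
$$

The halfspace defining $\Lambda_s$ does not contain the centre of gravity of $\Lambda_{s-1}$ in its interior. By Grünbaum's inequality [12], each cut retains at most the fraction $1-1/e$ of the volume. Hence $(1-1/e)^j\ge(\varepsilon/150)^p$, and (4) gives $j\le p\ell$.

The test in (ii) and (9) give $\sum_j\alpha_jw_i(d_j)\le-\varepsilon/100$, which is (10). □

In particular, the number of directions in Step 3 satisfies $q\le m\ell$.

**LEMMA 4.3.** *Let $(\nu,Y)$ be a cloud with centre $x$. Then $\nu^+$ is strongly log-concave, and $Y^+$ is $(R/\rho)$-Lipschitz with values in $B(x,2R)$. Moreover,*

$$
\Big\|\bar F(\nu^+,Y^+)-\bar F(\nu,Y)-h\sum_j\alpha_jw(d_j)\Big\|_\infty\le8qRe^{-\ell}.\tag{11}
$$

PROOF. Strong log-concavity follows from Fact A.1. At most one term of the sum in (8) is nonzero, so $\|Y^+-x\|\le R+3h\le2R$.

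*The value.* Let $\zeta$ first be standard normal, without conditioning, and use formula (8) for all $\zeta$. Then the $T_j$ are independent exponential variables with rates $\alpha_j$, and $\min_{i\ne j}T_i$ has rate $1-\alpha_j$. Therefore

$$
\mathbb P(r_j\le t)=\frac{\alpha_jt}{\alpha_jt+1-\alpha_j}.
$$

It follows that $V_j>0$ with probability $\alpha_j$, and that on this event $V_j$ is uniform on $[0,1]$. By (7), the value is then exactly $\bar F(\nu,Y)+h\sum_j\alpha_jw(d_j)$. Conditioning on $Z$ removes probability at most $2qe^{-\ell}$, and each $\tilde F_i$ varies by at most $4R$ on $B(x,2R)$. This proves (11).

*The Lipschitz constant.* We use $-\log\Phi\ge1-\Phi$ and the bound $\Phi'(t)\le(1+t)(1-\Phi(t))$ for $t\ge0$. They give

$$
\Big|\frac{d\log T_j}{d\zeta_j}\Big|\le\frac{\Phi'(\zeta_j)}{\Phi(\zeta_j)(1-\Phi(\zeta_j))}\le2(1+|\zeta_j|).
$$

For $r_j<1$, the number $\alpha_jr_j+1-\alpha_j$ is at least $r_j$ and at least $1-\alpha_j$. Thus

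$$
\Big|\frac{dV_j}{d\log r_j}\Big|=\frac{(1-\alpha_j)r_j}{(\alpha_jr_j+1-\alpha_j)^2}\le1 .
$$

Near almost every point, $r_j$ depends on only two coordinates of $\zeta$. Hence $\|\nabla V_j\|\le\beta$ almost everywhere on $Z$.

The map (8) is locally Lipschitz. Near almost every point of $Z$, exactly one $V_j$ is nonzero. Write $V=V_j$ and $d=d_j$ there. The Jacobian is

$$
DY^+=\big[\,W\,DY\quad b\,\nabla V^T\,\big],\qquad
W=I-\frac{hV^2}{R}dd^T,\qquad
b=2hV\Big(2-\frac{d^T(Y-x)}R\Big)d .
$$

Since $0\preceq W\preceq I$, we have $W^2\preceq W$. Also $bb^T\preceq36h^2V^2dd^T$. Consequently,

$$
DY^+(DY^+)^T\preceq\frac{R^2}{\rho^2}W+\beta^2bb^T
\preceq\frac{R^2}{\rho^2}I+hV^2\Big(36\beta^2h-\frac R{\rho^2}\Big)dd^T=\frac{R^2}{\rho^2}I
$$

by the choice of $h$. As $Z$ is convex, $Y^+$ is $(R/\rho)$-Lipschitz on it. The extension by projection preserves this constant. □

**LEMMA 4.4.** *Suppose that Algorithm 3.3 starts with $r=m+q$, where $q\le m\ell$. It makes at most $K$ cuts and evaluates $F$ only in $B(x,3R)$. Unless it fails, it returns a cloud whose map has values in $B(x,2R)$.*

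*Furthermore, there are martingale differences $X_t\in\mathbb R^m$, one for each cut, with $\|X_t\|_\infty\le144R\theta$ and the following property. Outside an event of probability $(m+2)Ke^{-\ell}$, the algorithm does not fail, and the change in the value differs from $\sum_tX_t$ by at most $(q+4)Re^{-\ell}$ in each component.*

PROOF. Since $r\le2m\ell$, there are at most $q\cdot132m\ell^2\le K$ cuts. By Fact A.1, every operation preserves strong log-concavity. The map $Y$ is only reparametrized isometrically or restricted. This proves the first part.

*The effect of a cut on the value.* Call a sample *good* if the empirical mean of $G\mathbf 1_H$ is within $\theta$ of its expectation, for every $G\in\{1,G_0,\dots,G_p\}$ and every $H$ that is an open halfspace or the whole space. By Fact A.3, a sample is good except with probability $(m+1)e^{-\ell}$.

Almost surely, no hyperplane contains more than $r\le\theta N'$ of the sampled points. For a good sample, each open side $H$ of the bisecting hyperplane therefore satisfies

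$$
\big|\mathbb E\,G\mathbf 1_H-\tfrac12\mathbb E\,G\big|\le3\theta .
$$

Taking $G=1$ gives $|\nu(H)-1/2|\le3\theta\le1/4$, so the algorithm does not fail. It also follows that $|\mathbb E\,G_i\mathbf 1_H-\nu(H)\mathbb E\,G_i|\le6\theta$, and hence

$$
\big|\mathbb E\,[G_i\mid H]-\mathbb E\,G_i\big|\le24\theta .
$$

Thus either choice of side changes each component of the value by at most $144R\theta$.

Let $X_t$ be this change if the sample is good, and zero otherwise. Goodness is determined before the side is chosen, and the side is chosen with its exact probability. Hence $X_t$ has conditional mean zero.

*The effect of a cut on the covariance.* Let $\Gamma$ be the covariance matrix before a cut. Let the two sides have masses $\pi_\pm\ge1/4$, conditional means $z_\pm$, and conditional covariances $\Gamma_\pm$. Then

$$
\pi_+\Gamma_++\pi_-\Gamma_-=\Gamma-cc^T,\qquad c=\sqrt{\pi_+\pi_-}\,(z_+-z_-).
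$$

Let $a$ be a normal vector of the hyperplane with $a^T\Gamma a=1$. By Fact A.1, the density of $a^Tz$ is at most one. Its two conditional means are therefore at distances at least $\pi_+/2$ and $\pi_-/2$ from the cutting threshold. Hence $|a^T(z_+-z_-)|\ge1/2$, and

$$
c^T\Gamma^{-1}c\ge(a^Tc)^2\ge\frac3{64}>\frac1{22}.
$$

The function $\det^{1/r}$ is concave on positive semidefinite matrices, so

$$
\pi_+(\det\Gamma_+)^{1/r}+\pi_-(\det\Gamma_-)^{1/r}\le\big(\det(\Gamma-cc^T)\big)^{1/r}\le e^{-1/(22r)}(\det\Gamma)^{1/r}.
$$

We always have $\Gamma\preceq I$. Count the determinant as zero after a failure. After $66r\ell$ cuts, the expectation of $(\det\Gamma)^{1/r}$ is then at most $e^{-3\ell}$. By Markov's inequality, the probability of reaching Step 2 with smallest eigenvalue above $e^{-2\ell}$ is at most $e^{-\ell}$.

*The remaining steps.* When the smallest eigenvalue is at most $e^{-2\ell}$, Step 2 changes each component of the value by at most $(R/\rho)\,\mathbb E|v^Tz|\le Re^{-\ell}$. This step is executed $q$ times. By Fact A.1, Step 3 removes probability at most $e^{-\ell}$, so it changes each component by at most $4Re^{-\ell}$. A union bound over the cuts and the removals completes the proof. □

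We now state the main result in the original scaling.

**THEOREM 4.5.** *Suppose that (A1)–(A3) hold, $0<\varepsilon\le M$, and $0<\chi<1/2$. Put $m=p+1$, $A=1+\Delta/(M\delta)$, and $\kappa=M/\varepsilon$. Then Algorithm 3.1 has the following properties.*

*(a) Every evaluation is made at a point where all the constraints hold strictly.*

*(b) It uses at most $\tilde O(Am^2\kappa^3)$ subgradient evaluations and $\tilde O\big(A(m^2\kappa^3+m^7\kappa^2)\big)$ function evaluations. The hidden factor is an absolute constant times a fixed power of $\log(2mA\kappa/\chi)$.*

*(c) Every output is a $(\delta,\varepsilon)$-Fritz John pair, and an output is produced with probability at least $1-\chi$.*

PROOF. We again take $M=1$. By Lemmas 4.3 and 4.4, every $(\nu_k,Y_k)$ is a cloud.

(a) If $x^k$ passes Step 1, then $g_i\le-\delta/2+3R<0$ on $B(x^k,3R)$ for all $i$. This ball contains all the other evaluation points of iteration $k$, as well as $x^{k+1}$.

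(b) By (3), $R/\gamma=\tilde O(m/\varepsilon)$. Hence

$$
k_{\max}=\tilde O(Am/\varepsilon),\qquad K=\tilde O(m^2),\qquad N'=\tilde O(m^4/\varepsilon).
$$

By Lemmas 4.1 and 4.2, Step 2 uses $\tilde O(m/\varepsilon^2)$ evaluations per iteration. Step 4 uses at most $KN'=\tilde O(m^6/\varepsilon)$ function evaluations and no subgradients. Multiplying by $k_{\max}$ gives the bounds.

(c) An output $(x^k,\lambda)$ is feasible by (a) and satisfies the stationarity condition by Lemma 4.1. Its multiplier is supported on $\mathcal I_k$. It is therefore a $(\delta,\varepsilon)$-Fritz John pair, and it remains to bound the probability of failure.

Number the cuts of the whole run consecutively, and pad the sequence $(X_t)$ with zeros to length $Kk_{\max}$. Put $\eta=144R\theta$, so that $\eta^2K\ell=R\gamma$. By the Azuma-Hoeffding inequality, outside an event of probability $2m(Kk_{\max})^2e^{-\ell}$, every sum of $s$ consecutive terms has all its components bounded by $\eta\sqrt{2s\ell}$ in absolute value. The cuts of any $j$ consecutive iterations then satisfy

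$$
\Big\|\sum X_t\Big\|_\infty\le\eta\sqrt{2jK\ell}=\sqrt{2j\gamma R}\le\frac{j\gamma}2+R.\tag{12}
$$

We also exclude the exceptional events of Lemmas 4.1 and 4.4 in all calls. The total excluded probability is $e^{-\ell}$ times a fixed polynomial in $m$, $A$, $1/\varepsilon$, and $\ell$. It is at most $\chi$ when $C_0$ is large enough. On the remaining event the subroutines do not fail, and we show that Step 1 does not fail either.

Write $\bar F^k=\bar F(\nu_k,Y_k)$, and let $E^k$ be the sum of the $X_t$ in iteration $k$. The errors in (11) and Lemma 4.4 total at most $(9q+4)Re^{-\ell}$, which is at most $\gamma$ by (4). Together with (10) and $\|w\|_\infty\le1$, this shows that every completed iteration satisfies

$$
\bar F_i^{k+1}-\bar F_i^k\le E_i^k+\begin{cases}-\gamma,& i\in\mathcal I_k,\\ h+\gamma,& i\notin\mathcal I_k.\end{cases}\tag{13}
$$

Fix a constraint $i$ and an iteration $k$ that is reached. Suppose first that $i\notin\mathcal I_s$ for some $s<k$, and take the last such $s$. By (5), $\bar F_i^s\le-\delta+2R$. With $j=k-s$, (12) and (13) give

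$$
\bar F_i^k\le-\delta+2R+(h+\gamma)-(j-1)\gamma+\frac{j\gamma}{2}+R\le-\delta+4R,
$$

because $h+2\gamma\le R$. If there is no such $s$, the same bound follows from (12), (13), and $\bar F_i^1\le-\delta+R$. In both cases (5) yields $g_i(x^k)\le-\delta+6R<-\delta/2$. Thus the test on the constraints never causes a failure.

Finally, suppose that $k$ iterations are completed. The value $\bar F_0^{k+1}$ is an average of $f$ over points of $B(x^k,3R)\subset S$. Since the index $0$ belongs to every $\mathcal I_s$, (12) and (13) give

$$
\inf_Sf\le\bar F_0^{k+1}\le f(x^1)+2R-\frac{k\gamma}2 .
$$

Hence $k\le2(\Delta+2R)/\gamma<k_{\max}$. The method therefore terminates within $k_{\max}$ iterations, and it does so with an output. □

The next corollary gives the two inequalities that the stopping test of [15] is designed to detect: stationarity of the Lagrangian and a small complementarity error.

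**COROLLARY 4.6.** *Suppose that (A1) and (A3) hold, that $S$ is compact, and that the Cottle constraint qualification holds at every point of $S$. Then there is $c>0$, depending only on the problem, with the following property. Whenever $\delta,\varepsilon\le c$ and (A2) holds, Algorithm 3.1 with tolerance $c\varepsilon$ yields, with probability at least $1-\chi$, a strictly feasible point $x$ and a vector $\mu\ge0$ such that*

$$
\operatorname{dist}\big(0,\partial_\delta(f+\mu^Tg)(x)\big)\le\varepsilon,\qquad
-\mu^Tg(x)\le\frac{M\delta}c,\qquad\|\mu\|_1\le\frac1c .
$$

*For a fixed problem and fixed $\Delta$, this takes $\tilde O(\delta^{-1}\varepsilon^{-3})$ evaluations. As $\delta,\varepsilon\to0$, every accumulation point of such pairs satisfies $0\in\partial(f+\mu^Tg)(x)$ and $\mu_ig_i(x)=0$ for all $i$.*

PROOF. There is $c\in(0,\min\{1,M\}]$ such that every $(\delta,\varepsilon)$-Fritz John pair with $\delta,\varepsilon\le c$ has $\lambda_0\ge c$. Otherwise, compactness and Lemma 2.4 would give a solution of (2) with $\lambda_0=0$. The sum rule would then give $0\in\sum_{i\ge1}\lambda_i\partial g_i(x)$, contradicting the constraint qualification. Now apply Theorem 4.5 and put $\mu_i=\lambda_i/\lambda_0$. The last assertion follows from Lemma 2.4. □

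Equality constraints can be treated through the same theorem.

**COROLLARY 4.7.** *In the setting of Theorem 4.5, add $p'$ constraints $\psi_j(x)=0$, where the $\psi_j$ are $M$-Lipschitz, are included in the evaluations, and satisfy $|\psi_j(x^1)|\le M\delta$. Let $\Delta$ bound $f(x^1)-f$ on $\{x\in S\mid|\psi_j(x)|\le2M\delta\text{ for all }j\}$. Then the evaluation bounds of Theorem 4.5, with $m=p+2p'+1$, suffice to find with probability at least $1-\chi$ a point $x$ in this set, a vector $\lambda\ge0$, and a vector $\sigma\in\mathbb R^{p'}$ such that*

$$
\|\lambda\|_1+\|\sigma\|_1=1,\qquad\operatorname{dist}\big(0,\partial_\delta(\lambda^TF+\sigma^T\psi)(x)\big)\le\varepsilon,
$$

*and $\lambda_i=0$ whenever $g_i(x)<-M\delta$.*

PROOF. Apply Theorem 4.5 with the additional inequalities $\pm\psi_j-2M\delta\le0$. Their multipliers $\lambda_j^\pm$ can be positive only if $\pm\psi_j(x)\ge M\delta$, so at most one of the two is positive. Thus $\sigma_j=\lambda_j^+-\lambda_j^-$ satisfies $|\sigma_j|=\lambda_j^++\lambda_j^-$, and the normalization is preserved. □

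## 5 Conclusions

For any fixed number of Lipschitz constraints, Clarke's multiplier rule can be solved approximately at the unconstrained evaluation rate, up to logarithmic factors. The method needs a starting point with slacks of order $\delta$ and bounds on the Lipschitz constant and the initial gap. It keeps every evaluation strictly feasible for the inequality constraints. It obtains complementarity as a conclusion, and it replaces semismoothness by random sampling of gradients.

The result concerns evaluations only. The method stores the directions that define its current cloud, so it is not a limited memory method, and we have not bounded its arithmetic cost or tested it numerically. Its evaluation bound grows polynomially with $p$, whereas the bound in [10] for the separated condition does not. We leave open the optimal dependence on $p$, and whether the same rate is attainable with storage proportional to $n+p$.

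## Appendix

We use the following standard results.

**FACT A.1.** (Log-concave measures.)

(i) Strong log-concavity is preserved by isometries, by products, by conditioning on convex sets of positive measure, and by orthogonal projection onto a subspace. The last assertion follows from Prékopa's theorem on marginals (see [1]).

(ii) A strongly log-concave measure on $\mathbb R^r$ has covariance matrix at most $I$, by the Brascamp-Lieb inequality [1].

(iii) Under such a measure, a $1$-Lipschitz function exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$ (see [18]). With (ii), this gives
$$\mathbb P\big(\|z-\mathbb E\,z\|>\sqrt r+t\big)\le e^{-t^2/2}.$$

(iv) A log-concave density on the real line with variance one is bounded by one [20, Lemma 5.5].

**FACT A.2.** (Ham sandwich theorem, see [21].) Given at most $r$ finitely supported nonnegative measures on $\mathbb R^r$, there is a hyperplane such that each open side carries at most half of each measure. This form follows from the one for absolutely continuous measures by spreading every atom over a small ball and letting the radius tend to zero.

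**FACT A.3.** (Uniform law of large numbers.) Let $(z,G)$ be a random element of $\mathbb R^r\times[0,1]$, and take $N'$ independent copies. With probability at least $1-e^{-\ell}$, the empirical mean of $G\mathbf 1[z\in H]$ differs from its expectation by at most $C'\sqrt{(r+\ell)/N'}$, simultaneously for all open halfspaces $H$ and for $H=\mathbb R^r$. Here $C'$ is an absolute constant.

Indeed, the events $\{G>t,\ z\in H\}$ form a class of Vapnik-Chervonenkis dimension $O(r)$. One applies the uniform bound for such classes [24, Section 8.3] and the bounded differences inequality, and then integrates over $t\in[0,1]$.

## References

[1] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* 22 (1976), 366–389.

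[2] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[3] A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

[4] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *NeurIPS*, 2022.

[5] Y. Ding and Y. Yuan. Deterministic oracle complexity for Goldstein stationarity in nonsmooth nonconvex optimization with constraints. arXiv:2611.06739, 2026.

[6] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* 23 (2013), 532–569.

[7] M. Fradelizi and O. Guédon. A generalized localization theorem and geometric inequalities for convex bodies. *Advances in Mathematics* 204 (2006), 509–529.

[8] O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

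[9] A. A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming* 13 (1977), 14–22.

[10] B. Grimmer and Z. Jia. Goldstein stationarity in Lipschitz constrained optimization. arXiv:2310.03690, 2023.

[11] M. Gromov. Isoperimetry of waists and concentration of maps. *Geometric and Functional Analysis* 13 (2003), 178–215.

[12] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics* 10 (1960), 1257–1261.

[13] J. Herskovits. Feasible direction interior-point technique for nonlinear optimization. *Journal of Optimization Theory and Applications* 99 (1998), 121–146.

[14] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.

[15] N. Karmitsa, M. M. Mäkelä, and M. M. Ali. Limited memory bundle algorithm for inequality constrained nondifferentiable optimization. Reports of the Department of Mathematical Information Technology, No. B 3/2007, University of Jyväskylä, 2007.

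[16] K. C. Kiwiel. *Methods of Descent for Nondifferentiable Optimization*. Springer, 1985.

[17] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

[18] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[19] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures and Algorithms* 4 (1993), 359–412.

[20] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms* 30 (2007), 307–358.

[21] J. Matoušek. *Using the Borsuk-Ulam Theorem*. Springer, 2003.

[22] L. E. Payne and H. F. Weinberger. An optimal Poincaré inequality for convex domains. *Archive for Rational Mechanics and Analysis* 5 (1960), 286–292.

[23] L. Tian, K. Zhou, and A. M.-C. So. On the finite-time complexity and practical computation of approximate stationarity concepts of Lipschitz functions. *ICML*, 2022.

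[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[25] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

[26] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
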